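\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rI}{I}
\DeclareMathOperator{\rS}{S}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\title{\textbf{Interactive state redistribution and\\ near-linear compression of quantum protocols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

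\begin{document}
\maketitle

\begin{abstract}
Consider a two-party quantum protocol that exchanges $T$ qubits and has quantum information cost $I$ on a given input state. We show that it can be simulated on a single copy of that state, with error $\epsilon$, using $(I+1)\,\epsilon^{-2}\,\mathrm{polylog}(T/\epsilon)$ qubits of communication. The input may be quantum and entangled with a reference, the number of rounds is arbitrary, and the bound does not depend on the (finite) dimensions of the private registers. The simulation is interactive and uses shared entanglement, whose amount we do not bound.

Braverman, Garg, Ko, Mao, and Touchette asked whether about $\sqrt{IT}$ qubits suffice. Our bound answers this question in a stronger form, and gives a direct sum theorem for entanglement-assisted communication with polylogarithmic loss, for quantum as well as classical tasks. The proof redistributes a long sequence of approximate quantum Markov states jointly, at an average cost that can be far below one qubit each.
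\end{abstract}

\section{Introduction}

\subsection{Background and result}

Suppose that Alice holds registers $AC$ and Bob holds register $B$ of a pure state $\psi^{RABC}$. Given many copies and free entanglement, they can move $C$ to Bob at the rate of $\frac12 \rI(R:C\,|\,B)$ qubits per copy~\cite{DY}. Any quantum communication protocol is a sequence of such \emph{state redistributions}, interleaved with local unitary operations. This led Touchette~\cite{Tou} to define the \emph{quantum information cost} of a protocol on a given input as
\begin{equation}\label{eq:qic}
 I \quad=\quad \frac12\sum_j \rI(R:C_j\,|\,\text{registers of the receiver of } C_j)\enspace,
\end{equation}
where $C_j$ is the $j$-th message and $R$ purifies the input. He showed that this quantity governs amortized communication; see refs.~\cite{DDPT,YZ} for recent developments. The basic one-shot question is how close to $I$ the communication of a \emph{single} run can be brought.

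A classical protocol with $T$ bits of communication and information cost $I$ can be compressed to about $\sqrt{IT}$ bits, as shown by Barak, Braverman, Chen, and Rao~\cite{BBCR}. An almost tight classical compression theorem appeared very recently~\cite{Comp}. Braverman, Garg, Ko, Mao, and Touchette~\cite[Open Problem 2.4]{BGKMT} asked whether the $\sqrt{IT}$ bound has a quantum analogue.

The usual approach is to replace each message by a one-shot redistribution protocol~\cite{Tou,BCT,AJW}. This incurs an overhead for every message, and so it fails when there are many rounds. Our starting point is the work of Anshu, Bab Hadiashar, Jain, Nayak, and Touchette~\cite{ABJNT}. Their protocol builds on the fact that a quantum Markov state, one with $\rI(R:C\,|\,B)=0$, can be redistributed by embezzlement with no communication at all. They ask whether its cost can be bounded in terms of conditional mutual information, with the aim of compressing bounded-round protocols. In a long protocol with small information cost, almost every message is nearly Markov. We show that the zero-cost phenomenon survives for such messages when they are treated together, for any number of rounds.

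\begin{theorem}\label{thm:intro}
There is an absolute constant $c$ with the following property. Consider a two-party protocol on finite-dimensional registers that exchanges $T\ge1$ qubits according to a fixed schedule, and has information cost $I$ on the input $\psi^{RAB}$. For every $\epsilon\in(0,1/2)$ there is an entanglement-assisted protocol that, on input $\psi$, produces the final state of the original protocol (including $R$) within purified distance $\epsilon$, and communicates
\[
 O\!\left(\frac{I+1}{\epsilon^2}\,\log^c\frac{T}{\epsilon}\right)
\]
qubits.
\end{theorem}

The new protocol depends on $\psi$. It need not preserve the number of rounds, and we bound neither its entanglement nor its running time. Some dependence on $T$ is unavoidable, since quantum communication complexity can be exponentially larger than information complexity~\cite{ATYY}. For Boolean functions, an upper bound exponential in the prior-free information complexity was known~\cite{BGKMT}. We know of no earlier bound in the literature of the form $T^{1-\Omega(1)}\,\mathrm{poly}(I+1)$ for general quantum protocols.

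Theorem~\ref{thm:intro} implies a direct sum theorem. A \emph{task} consists of an input state $\psi^{RAB}$ and a set $\mathsf S$ of acceptable states of $R$ and the two output registers. We write $Q_\delta(f)$ for the entanglement-assisted quantum communication complexity of a relation $f$ on finite sets with worst-case error $\delta$, and $f^n$ for $n$ instances of $f$.

\begin{corollary}\label{cor:sum}
Suppose that an entanglement-assisted protocol with $T\ge1$ qubits of communication takes $\psi^{\otimes n}$ to a state all of whose $n$ marginals lie in $\mathsf S$. Then for $\epsilon\in(0,1/2)$, one copy of $\psi$ can be taken to within $\epsilon$ of $\mathsf S$ with entanglement and
\[
 O\!\left(\Big(1+\frac Tn\Big)\frac1{\epsilon^2}\log^c\frac T\epsilon\right)
\]
qubits. The same bound holds for $Q_{\delta+\epsilon}(f)$ whenever $Q_\delta(f^n)\le T$.
\end{corollary}

\subsection{Techniques}

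Consider first a protocol all of whose messages are exactly Markov. Alice can then run it on her own. She sets aside the qubits she is supposed to send, and generates those she is supposed to receive with the Petz recovery map. If she hands Bob everything she has set aside, together with the environments of the recovery maps, he can complete the correct joint state. We call a one-way procedure of this form a \emph{link}.

In general, Bob's completion may fail. The link for step $j$ then implements a contraction $V_j$, and the failure is described by a \emph{defect operator} $D_j$. We construct links whose failure probability is bounded by the conditional mutual information of the step, and whose deviation from the true step factors through the defect operators on both sides. The construction uses rotated Petz maps and the analytic family of operators familiar from recoverability theorems~\cite{Wilde,JRSWW,LKH}.

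The main difficulty is to jump coherently to the \emph{first defect} without paying for the steps before it. We do so with a concatenated code on a binary tree. At each node, Alice merges the messages of two consecutive links into one message of polylogarithmic length. The rest is absorbed into an embezzling state, after a weak measurement that makes the relevant spectra roughly flat. The encoding can be undone cheaply even on the branches in which Bob fails. The parties can therefore find the first defect by walking down the tree. The weak measurements disturb the state, but the disturbance is analytic in their strength, and we remove it by extrapolation.

Flattening by embezzlement is due to Anshu and Jain~\cite{AJ} and is central to ref.~\cite{ABJNT}. Our way of combining it with Gaussian matrices follows proofs of the operator space Grothendieck inequality~\cite{HM,RV}. The closely related Haagerup norms were recently applied to state redistribution in ref.~\cite{GBT}.

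Finally, we write the true evolution as a linear system whose unknowns are the defect vectors. These have total squared norm $O(I+1)$. An adaptation of the state conversion algorithm from query complexity~\cite{LMRSS,BJY} then produces the final state with about $I+1$ jumps.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects known results, develops rules for combining protocols, and puts the given protocol in a convenient form. Section~\ref{sec:new} constructs and compresses links, and then proves Theorem~\ref{thm:intro} and Corollary~\ref{cor:sum}. Section~\ref{sec:outlook} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation and background}

All registers are finite-dimensional. We write $\|\cdot\|$ for the operator norm and the Euclidean norm, take $\log$ to base 2, and omit identity tensor factors. Errors of protocols are measured in purified distance. A \emph{bipartite space} is the tensor product of a space held by Alice and a space held by Bob. We use the following four results.

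\begin{theorem}[Embezzlement~\cite{vDH}]\label{thm:emb}
Given finitely many bipartite unit vectors $\Omega_j$ and $\eta>0$, there are a bipartite unit vector $\xi$ and local isometries $X_j,Y_j$ with $\|(X_j\otimes Y_j)\xi-\xi\otimes\Omega_j\|\le\eta$ for all $j$.
\end{theorem}

\begin{theorem}[State splitting~\cite{ADJ,AJW}]\label{thm:split}
Let Alice hold registers $AC$ of a pure state $\psi^{RAC}$ with $\psi^{RC}\preceq 2^k\,\psi^R\otimes\psi^C$. With shared entanglement, she can transfer $C$ to Bob with error $\eta$ using $k/2+O(\log(2/\eta))$ qubits.
\end{theorem}

\begin{theorem}[Haagerup and Thorbj{\o}rnsen~\cite{HT}]\label{thm:HT}
Fix finitely many matrices $x_i$ of the same shape. Let $G_i$ be independent $d\times d$ matrices with i.i.d.\ centred complex Gaussian entries of variance $1/d$. Almost surely,
\[
 \limsup_{d\to\infty}\Big\|\sum_i x_i\otimes G_i\Big\|\quad\le\quad\Big\|\sum_i x_i^*x_i\Big\|^{1/2}+\Big\|\sum_i x_ix_i^*\Big\|^{1/2}\enspace.
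\]
\end{theorem}

\begin{theorem}[M.~Riesz; see~\cite{Zyg}]\label{thm:riesz}
Let $f$ be a function on the unit circle with $|f|\le1$, and let $f_-$ be the part of its Fourier series with negative frequencies. Then $\|f_-\|_p=O(p)$ for $p\ge2$.
\end{theorem}

In particular, taking $p=O(\log(2/\eta))$, truncating $f_-$ at a height $O(\log(2/\eta))$ changes it by at most $\eta$ in $L^1$. We also need an extrapolation formula.

\begin{lemma}\label{lem:extra}
For $0<|k|\le n$, let $c_k=(-1)^{k+1}\binom{2n}{n+k}/\binom{2n}{n}$, so that $|c_k|\le1$ and $\sum_kc_k=1$. If an operator-valued function $F$ is analytic with norm at most $M$ on the disc $|x|\le 8n$, then $\|F(0)-\sum_kc_kF(k)\|\le4^{-n}M$.
\end{lemma}

\begin{proof}
Up to the factor $\pm\binom{2n}{n}^{-1}$, the difference is the central difference of $F$ of order $2n$. This is an average of $F^{(2n)}$ over $[-n,n]$. By the Cauchy estimates, its norm is at most $M(2n)!/(7n)^{2n}$.
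\end{proof}

\subsection{Operators implemented by protocols}

Let $\cP_q$ be the closure of the set of operators between bipartite spaces that have the form
\begin{equation}\label{eq:Pq}
 \bra{\Omega'}\,(X_q\otimes Y_q)\,S\cdots S\,(X_1\otimes Y_1)\,S\,(X_0\otimes Y_0)\,\ket{\Omega}\enspace.
\end{equation}
Here $\Omega,\Omega'$ are unit vectors in auxiliary bipartite spaces, $X_i$ and $Y_i$ are contractions applied by Alice and Bob, and $S$ exchanges one qubit of Alice with one of Bob. Contractions can be dilated with local ancillas. So the operator in Eq.~\eqref{eq:Pq} equals $\bra{\Omega'}U\ket{\Omega}$ for a unitary protocol $U$ with $2q$ qubits of communication. Consequently, if $G\in\cP_q$, then $2q$ qubits suffice to convert $\psi_0$ to $\psi_1$ with fidelity arbitrarily close to $|\bra{\psi_1}G\ket{\psi_0}|$ or better.

We regard a direct sum $\bigoplus_jA_j\otimes B_j$ as a subspace of $(\bigoplus_jA_j)\otimes(\bigoplus_jB_j)$, so that both parties hold the label $j$. Operators are extended by zero outside this subspace. The \emph{column} $(G_j)_j$ is the map $v\mapsto\bigoplus_jG_jv$, and a \emph{row} is the adjoint of a column.

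\begin{lemma}\label{lem:rules}
Let $\eta\in(0,1/2)$.
\begin{enumerate}
\item[(i)] $\cP_q$ is closed under adjoints, $\cP_q\subseteq\cP_{q+1}$, and $\cP_q\cP_{q'}\subseteq\cP_{q+q'}$.
\item[(ii)] If $G_j\in\cP_q$ for all $j$, then $\bigoplus_jG_j\in\cP_q$. If they act between the same spaces and $\sum_j|z_j|\le1$, then $\sum_jz_jG_j\in\cP_q$.
\item[(iii)] Let $G\in\cP_q$. The column $(G,\ \id-G^*G)$ is within $\eta$ of $\cP_{O(q+\log(1/\eta))}$. For the Chebyshev polynomial $\mathsf T_k$, the operator $\mathsf T_k(2G^*G-\id)$ is within $\eta$ of $\cP_{O(k(q+\log(k/\eta)))}$.
\item[(iv)] Every isometry $J$ from an $n$-dimensional register of Alice into a bipartite space is within $\eta$ of $\cP_{O(\log(n/\eta))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) is immediate. For~(ii), Theorem~\ref{thm:emb} lets us assume, up to arbitrarily small error, that all the $G_j$ use the same vectors $\Omega,\Omega'$. Each party then applies the direct sum of its contractions. The projection onto equal labels is in $\cP_0$: controlled on the two halves of a maximally entangled state, the parties apply conjugate characters to their labels, and we project back on that state. For the linear combination, attach $\sum_j\sqrt{|z_j|}\ket{j,j}$, apply the direct sum with the appropriate phases, and contract with the same vector.

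For~(iii), we use the test of Harrow and Leung~\cite{HL} to reflect about a bipartite vector $\Omega$. The parties place $n-1$ copies of $\Omega$ beside the register to be tested. They pass along a counter in uniform superposition over $\mathbb Z_n$, and each shifts its $n$ shares cyclically by the value of the counter. Bob reflects the counter about the uniform superposition, and they undo the shifts. After projecting the counter on its initial state, we obtain $2\Pi-\id$, where $\Pi$ is the average of the $n$ shifts. Projecting the added copies on $\Omega^{\otimes(n-1)}$ turns every nontrivial shift into $\ket\Omega\bra\Omega$. Hence $R_\Omega=2\ket\Omega\bra\Omega-\id$ is within $2/n$ of $\cP_{O(\log n)}$.

Now let $G=\bra{\Omega'}U\ket\Omega$ with $U$ unitary. Apply $U\ket\Omega$, and measure $\ket{\Omega'}\bra{\Omega'}$ coherently by a Hadamard test on $R_{\Omega'}$, whose control is a label held by both parties. On the first outcome apply $\bra{\Omega'}$, and on the second apply $\bra\Omega U^*$. This gives the column. By the Jordan lemma on two reflections (see, e.g., ref.~\cite{GSLW}), $\bra\Omega(R_\Omega U^*R_{\Omega'}U)^k\ket\Omega=\mathsf T_k(2G^*G-\id)$.

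For~(iv), Alice applies $J$ locally, and transfers Bob's share $C$ with the protocol of Theorem~\ref{thm:split} for a maximally entangled input $\Phi$. For this input, $\psi^{RC}\preceq n^2\,\psi^R\otimes\psi^C$. If the error is $\eta'$, the Uhlmann theorem shows that the purified output is within $\sqrt2\,\eta'$ of $J\Phi\otimes\Omega'$, for some unit vector $\Omega'$ of the discarded registers. Contracting with $\Omega'$ gives an operator within $\sqrt{2n}\,\eta'$ of $J$.
\end{proof}

The next lemma adapts the effective spectral gap argument of ref.~\cite{LMRSS}. Vectors may include the reference $R$, on which all operators act trivially.

\begin{lemma}\label{lem:convert}
Let $N\in\cP_q$ be defined on a direct sum of three bipartite spaces. Let $W\ge1$, $\epsilon\in(0,1/2)$, and $k=\lceil W^2/\epsilon^2\rceil$. Suppose that unit vectors $\psi_0,\psi_1$ and vectors $x,y$ of norm at most $W$ satisfy
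\[
 \|N(\psi_0,\psi_1,x)\|\le\epsilon/k\qquad\text{and}\qquad\|N^*y-(\psi_0,-\psi_1,0)\|\le\epsilon/k\enspace.
\]
Then $\psi_0$ can be converted to $\psi_1$ with error $O(\epsilon)$ using $O(k(q+\log k))$ qubits.
\end{lemma}

\begin{proof}
Let $f(s)=\frac1k\sum_{j=0}^{k-1}(-1)^j\mathsf T_j(2s^2-1)$, so that $f(\sin\vartheta)=\frac1k\sum_j\cos2j\vartheta$. On $[0,1]$ we have $|f|\le1$, $|sf(s)|\le1/k$, and $(1-f(s)^2)^{1/2}\le2ks$. Put $\theta=\epsilon/W$, $N'=N\cdot\mathrm{diag}(\theta,\theta,1)\in\cP_q$, $F=f(|N'|)$, and $\psi_\pm=(\psi_0,\pm\psi_1,0)$.

The vector $(\psi_0,\psi_1,\theta x)$ is within $\epsilon$ of $\psi_+$, and its image under $N'$ has norm at most $\epsilon/k$. Hence $\|(\id-F^2)^{1/2}\psi_+\|\le3\epsilon$. The vector $N'^*y/\theta$ is within $W/k\le\epsilon$ of $\psi_-$, and $\|FN'^*\|\le1/k$. Hence $\|F\psi_-\|\le2\epsilon$. Therefore
\[
 \operatorname{Re}\big\langle(0,\psi_1,0),\,(2F^2-\id)(\psi_0,0,0)\big\rangle
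 =1-\tfrac12\|(\id-F^2)^{1/2}\psi_+\|^2-\tfrac12\|F\psi_-\|^2\ge1-7\epsilon^2 .
\]
By Lemma~\ref{lem:rules}(ii) and~(iii), $2F^2-\id$ is within $\epsilon^2$ of $\cP_{O(k(q+\log k))}$.
\end{proof}

\subsection{Protocols and weights}\label{sec:weights}

We include all ancillas and prior entanglement of the given protocol in $\psi$, defer measurements, and send messages one qubit at a time. By the chain rule, splitting messages does not change Eq.~\eqref{eq:qic}. We absorb the local unitary operations into the identification of spaces. The parties then hold one fixed space $\cH$ with $T+1$ factorizations $\cH_j=A_j\otimes B_j$. For each step $j\in[T]$ there is a decomposition $\cH=A\otimes C\otimes B$, with $C$ a qubit, such that $\cH_{j-1}$ and $\cH_j$ are the cuts $AC:B$ and $A:CB$ in some order. The goal is to convert $\psi\in R\otimes\cH_0$ to the same vector in $R\otimes\cH_T$. Since $\psi$ is pure, step $j$ contributes $\rS(C|A)+\rS(C|B)$ to $2I$, whichever its direction.

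By sending dummy qubits, we may assume that $T$ is a power of two and exceeds any given constant. Put
\[
 \Theta=T/\epsilon\qquad\text{and}\qquad L=\lceil\log\Theta\rceil\enspace.
\]
A quantity is \emph{negligible} if it is at most $\Theta^{-c'}$, where $c'$ can be made an arbitrarily large constant by adjusting the constants in the $O(\cdot)$ notation. We write $\approx$ for equality up to negligible error in norm. Multiplication by a power of $L$ or by a fixed power of $\Theta$ preserves negligibility. An operator is \emph{cheap} if it is within negligible distance of $L^{O(1)}\cdot\cP_{L^{O(1)}}$. All constants are absolute. By Lemma~\ref{lem:rules}, cheap operators are closed under adjoints, direct sums, products of $O(1)$ factors, and sums of $L^{O(1)}$ terms.

\emph{Weights} are positive definite operators $\alpha_j$ on $A_j$ and $\beta_j$ on $B_j$. They stand in for the marginals of $\psi$, but need not be normalized. For a given step we denote them by $\alpha^{AC},\alpha^A,\beta^B,\beta^{BC}$, and define
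\[
 \gamma_j\quad=\quad\bra\psi\log\alpha^A-\log\alpha^{AC}+\log\beta^B-\log\beta^{BC}\ket\psi\enspace.
\]

\begin{lemma}\label{lem:weights}
At the cost of an additional error $O(\epsilon)$, we may assume that there are weights with $\sum_j\gamma_j\le2I+O(1)$ that satisfy the following for $\Lambda=8\Theta^4$ and $m=\lceil\Theta^4\rceil$, and likewise for Bob.
\begin{enumerate}
\item[(W1)] In every step, $\Tr_C\alpha^{AC}\preceq\alpha^A$ and $\alpha^A\otimes\id^C\preceq\Lambda\,\alpha^{AC}$.
\item[(W2)] Alice has a register with integer labels $u$ that the protocol never touches, and each $\alpha_j$ is block-diagonal in $u$. The eigenvalues in block $u$ are integer powers of $2^{1/m}$ and lie in $[2^{m(u-3)},2^{m(u+3)}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Regularizing the state.} Let $\mathcal N_j$ completely depolarize the qubit of step $j$, let $\mathcal N=\frac1T\sum_j\mathcal N_j$, and let $\kappa=\Theta^{-3}$. Replace the marginal $\rho_0$ of $\psi$ on $\cH$ by the invertible state
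\[
 \rho\quad=\quad(1-\kappa)\sum_{k\ge0}\kappa^k\,\mathcal N^k\big((1-\kappa)\rho_0+\kappa\,\id/\dim\cH\big)\enspace.
\]
Since $\rho\succeq(1-\kappa)^2\rho_0$, it has a purification within $O(\sqrt\kappa)$ of $\psi$ once $R$ is enlarged. We rename this purification $\psi$. By the continuity of conditional entropy~\cite{Win}, $I$ changes by $O(T\kappa\log(1/\kappa))=O(1)$. Moreover $\rho\succeq(\kappa/T)\,\mathcal N_j(\rho)$, so in every step
\begin{equation}\label{eq:regular}
 \tfrac12\,\rho^{AC}\quad\preceq\quad\rho^A\otimes\id^C\quad\preceq\quad2\Theta^4\rho^{AC}\enspace.
\end{equation}
The first inequality holds for every positive operator, as $C$ is a qubit. By operator monotonicity, $\|\log\rho^A-\log\rho^{AC}\|=O(L)$. The same holds for Bob.

\textbf{Adding labels.} Fix a smooth real function $\chi$ supported in $[-1,1]$ with $\sum_{u\in\mathbb Z}\chi(u-x)^2=1$ for all $x$. For Hermitian $H$, define the isometry $\Phi(H)=\sum_u\chi(u-H)\otimes\ket u$. Poisson summation gives
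\[
 \sum_u\chi(u-H)e^{-\ri u\vartheta}\quad=\quad\sum_{k\in\mathbb Z}\hat\chi(\vartheta+2\pi k)\,e^{-\ri(\vartheta+2\pi k)H}\enspace.
\]
As $\hat\chi$ decays rapidly, this implies $\|\Phi(H)-\Phi(H')\|=O(\|H-H'\|)$. Hence the isometries
\[
 \Psi_j=\Phi(m^{-1}\log\rho^{A_j})\otimes\Phi(m^{-1}\log\rho^{B_j})
\]
are all within $O(TL/m)$ of each other. The parties apply $\Psi_0$ at the start and $\Psi_T^*$ at the end, both of which are local. So it suffices to treat the input $\Psi_0\psi$, with the labels left untouched.

\textbf{Defining the weights.} Let $r_j=\dim A_0/\dim A_j\in[2^{-T},2^T]$. In block $u$, start with
\[
 \big((\rho^{A_j})^{-1}+(r_j2^{m(u+2)})^{-1}\big)^{-1}+r_j2^{m(u-2)}\enspace.
\]
Tracing out a qubit doubles both a scalar and $r_j$. So these operators satisfy the first inequality in~(W1), by the inequality $\Tr_C(X:Y)\preceq(\Tr_CX):(\Tr_CY)$ for the parallel sum $X:Y=(X^{-1}+Y^{-1})^{-1}$~\cite{Ando}. They satisfy the second with constant $2\Theta^4$, by Eq.~\eqref{eq:regular} and the monotonicity and homogeneity of the parallel sum. To obtain $\alpha_j$, multiply by $r_j^{1/m}$ and round the eigenvalues down to integer powers of $2^{1/m}$. The factor compensates for the rounding in the first inequality, and the second loses a factor at most 4. This gives~(W1) and~(W2).

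On the range of $\Psi_j$, the operators $\log\alpha_j$ and $\log\rho^{A_j}$ differ by $O(T/m)$. Fix a step, and let $\phi$ and $\phi'$ be the vectors $\Psi_j\psi$ for the cuts $AC:B$ and $A:CB$, respectively. Then
\[
 \bra{\phi'}\log\alpha^A-\log\alpha^{AC}\ket\phi\quad=\quad\bra{\phi'}\log\rho^A-\log\rho^{AC}\ket\phi+O(T/m)\enspace.
\]
Both differences of logarithms have norm $O(L)$. Up to $O(TL^2/m)$, we may thus replace the vectors on the left by $\Psi_0\psi$, and $\phi'$ on the right by $\phi$. The marginal of $\phi$ on $AC$ is $\rho^{AC}$, so the right side becomes $\rS(C|A)$. Treating Bob in the same way and summing over the steps completes the proof.
\end{proof}

\section{The new protocol}\label{sec:new}

Theorem~\ref{thm:intro} follows from Lemma~\ref{lem:weights} and the next statement, after rescaling $\epsilon$ by a constant.

\begin{theorem}\label{thm:main}
Given weights that satisfy (W1) and (W2), the parties can convert $\psi\in R\otimes\cH_0$ to $\psi\in R\otimes\cH_T$ with error $O(\epsilon)$, using entanglement and $(1+\sum_j\gamma_j)\,\epsilon^{-2}L^{O(1)}$ qubits.
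\end{theorem}

\subsection{Links}

From now on, all weights have eigenvalues that are integer powers of $2^{1/m}$. Consider bipartite spaces $A\otimes B$ and $A'\otimes B'$ with weights $\alpha,\beta$ and $\alpha',\beta'$. Put $\Delta=\alpha\otimes\beta^{-1}$ and $\Delta'=\alpha'\otimes\beta'^{-1}$. A \emph{link} from the first space to the second consists of the following.
\begin{itemize}
\item A shared unit vector $\Omega\in E\otimes F$, and weights $\alpha^E,\beta^F$ with $(\alpha^E\otimes(\beta^F)^{-1})\Omega=\Omega$. We write $\bar\alpha=\alpha\otimes\alpha^E$, and similarly $\bar\alpha',\bar\beta,\bar\beta'$.
\item A \emph{message} register $M$, and contractions $X:AE\to A'EM$ and $Y:B'F\to BFM$ with
\begin{equation}\label{eq:link}
 \Tr_M(X\bar\alpha X^*)\preceq\bar\alpha'\qquad\text{and}\qquad\Tr_M(Y\bar\beta'Y^*)\preceq\bar\beta\enspace.
\end{equation}
\end{itemize}
We require that $a=X\ket\Omega:A\to A'EMF$ and $b=Y\ket\Omega:B'\to EMFB$ satisfy $a^*a\approx\id$ and $b^*b\approx\id$. Extended by the identity, $a$ and $b$ map $A\otimes B$ and $A'\otimes B'$ into the same bipartite space $\cM=A'EM\otimes FB$. We have $a\in\cP_0$ and $b\in\cP_{\lceil\log|M|\rceil}$. The \emph{operator} of the link and its two \emph{defect operators} are
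\[
 V=b^*a\enspace,\qquad D=(\id-bb^*)a=a-bV\enspace,\qquad D'=(\id-aa^*)b=b-aV^*\enspace.
\]
Exchanging the parties and reversing time gives the \emph{mirror} link, which has operator $V^*$ and has $D$ and $D'$ interchanged.

\textbf{Rotation.} For real $t$, the maps $X(t)=\bar\alpha'^{-\ri t}X\bar\alpha^{\ri t}$ and $Y(t)=\bar\beta^{\ri t}Y\bar\beta'^{-\ri t}$ again form a link. With the local unitary operator $U_t=\bar\alpha'^{-\ri t}\otimes\bar\beta^{\ri t}$ on $\cM$, the invariance of $\Omega$ gives
\begin{equation}\label{eq:rot}
 X(t)\ket\Omega=U_t\,a\,\Delta^{\ri t}\qquad\text{and}\qquad Y(t)\ket\Omega=U_t\,b\,\Delta'^{\ri t}\enspace.
\end{equation}
So the rotated link has operator $V(t)=\Delta'^{-\ri t}V\Delta^{\ri t}$. We expand $X(t)=\sum_\omega e^{-\ri t\omega}X^{(\omega)}$ and $Y(t)=\sum_\omega e^{-\ri t\omega}Y^{(\omega)}$, where $\omega\in\frac{\ln2}m\mathbb Z$. The \emph{bandwidth} of the link is the largest $|\omega|$ that occurs.

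\textbf{Composition.} Two consecutive links compose to a link with $\Omega=\Omega_1\otimes\Omega_2$, $M=M_1M_2$, $X=X_2X_1$, and $Y=Y_1Y_2$. Then $a=a_2a_1$, $b=b_1b_2$, and $V=V_2V_1$, and the bandwidth is at most the sum of the two bandwidths. Define the column
\[
 \Sigma\quad=\quad\big(a_2^*(\id-b_1b_1^*),\ b_1^*\big)\ :\ \cM\to\cM_1\oplus\cM_2\enspace.
\]
The maps $a_2$ and $b_1$ act on different registers, so they commute, and
\begin{equation}\label{eq:sigma}
 \Sigma a\approx(a_1-b_1V_1,\ a_2V_1)\enspace,\qquad\Sigma b\approx(0,\ b_2)\enspace,\qquad\Sigma D\approx(D_1,\ D_2V_1)\enspace.
\end{equation}
By Lemma~\ref{lem:rules}, $\Sigma$ is within negligible distance of $\cP_{O(\log|M|+L)}$.

\subsection{The link for a single qubit}

\begin{proposition}\label{prop:leaf}
There is $r=L^{-O(1)}\le1/8$ such that the following holds for every sufficiently small inverse polynomial $h$ in $\Theta$. After adding direct summands to the spaces $A_j$ and $B_j$, there are consecutive links, one for each step, with $|M|\le\Theta^{O(1)}$ and bandwidth at most $6m$. The operator $V_j$ of the $j$-th link is supported on $\cH_{j-1}$ and has range in $\cH_j$. With $D_j$ and $D_j'$ restricted to $\cH_{j-1}$ and $\cH_j$, we have:
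\begin{enumerate}
\item[(a)] $\|D_j\psi\|^2$ and $\|D_j'\psi\|^2$ are $O(\gamma_j)$, up to a negligible additive term.
\item[(b)] $\id-V_j\approx D_j'^*K_jD_j$ for a cheap operator $K_j$.
\item[(c)] There is an analytic function $\widetilde V_j$ on the disc $|z|\le r$, whose norm exceeds 1 at most negligibly, such that $\widetilde V_j(t)\approx V_j(t)$ for real $t$ in the disc.
\item[(d)] For $t\in h\mathbb Z$ with $|t|\le1$, $D_j\approx K_{j,t}\,D_j\,\Delta_{j-1}^{\ri t}$ for a cheap operator $K_{j,t}$.
\end{enumerate}
The mirror links have the same properties.
\end{proposition}

\begin{proof}
Fix a step. Its two cuts differ by one qubit, so they define the same cheap operators, and we identify both with $\cH=ACB$. Let
\[
 \Delta_{\mathrm A}=\alpha^{AC}\otimes(\beta^B)^{-1}\enspace,\qquad\Delta_{\mathrm B}=\alpha^A\otimes(\beta^{BC})^{-1}\enspace,\qquad Z(z)=\Delta_{\mathrm B}^{-z}\Delta_{\mathrm A}^{z}\enspace.
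\]

\textbf{(1) Construction.} We start with two pairs $X=\sum_gX_g\otimes\ket g$, $Y=\sum_gY_g\otimes\ket g$, with $g\in\{0,1\}$ and no shared state. The \emph{sending} pair moves $C$ from Alice to Bob, and has $X_g=Y_g=\bra g^C$. The \emph{Petz} pair moves $C$ from Bob to Alice, and has
\[
 X_g=(\alpha^{AC})^{1/2}\ket g(\alpha^A)^{-1/2}\enspace,\qquad Y_g=(\beta^{BC})^{1/2}\ket g(\beta^B)^{-1/2}\enspace.
\]
By~(W1), all four maps are contractions and satisfy Eq.~\eqref{eq:link}. After rotation by $s$, the operators $\sum_gX_g\otimes Y_g^*$ of the two pairs are $Z(\ri s)$ and $Z(\frac12+\ri s)^*$. The function $Z$ is bounded on the strip $0\le\operatorname{Re}z\le\frac12$, so by the maximum principle it is a contraction there. If Alice is the sender, we use three pairs in the order sending, Petz, sending. If Bob is the sender, we use Petz, sending, Petz.

We complete the resulting $3T$ pairs to isometries. Alice's space at each time is enlarged by one summand for each of her earlier spaces. She maps $v$ to $Xv+(\id-X^*X)^{1/2}v\otimes\ket{\bot_{\mathrm A}}$, with the second term in the newest summand. She leaves the older summands unchanged, also with message $\bot_{\mathrm A}$. Bob does the same backwards in time, with another symbol $\bot_{\mathrm B}$. The weight on block $u$ of each added summand is the scalar $2^{m(u+3)}$. Then Eq.~\eqref{eq:link} still holds, and the operator of each pair is just extended by zero. All maps preserve the labels $u$, so the bandwidth of any composition is at most $6m$.

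Finally, we put the rotation in superposition. Let $\mu(s)=2/\cosh(2\pi s)$, a probability density, and let $\mu_s\propto\mu(s)$ be a distribution on $h\mathbb Z\cap[-L^2,L^2]$. Replace $X$ by $\sum_s\sqrt{\mu_s}\,X(s)\otimes\ket s$ and $Y$ by $\sum_s\sqrt{\mu_s}\,Y(s)\otimes\ket s$, with $s$ part of the message. We mark the two resulting links by subscripts $\rs$ and $\rp$, and restrict their maps $a,b,D$ to $\cH$. The link for the step is the composition of three of them, so $V_j$ is $V_\rs V_\rp V_\rs$ or $V_\rp V_\rs V_\rp$. The whole construction is invariant under taking mirrors, up to the relabelling $s\mapsto-s$.

By~(W2), $Z$ is $O(m)$-Lipschitz on both boundary lines of the strip. We may therefore replace sums over $s$ by integrals against $\mu$, with negligible error. A function of $s$ bounded by $L^{O(1)}$ acts on the message as a cheap diagonal operator, through its averages over the grid cells. In particular,
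\[
 V_\rs\approx\int\mu(s)\,Z(\ri s)\,ds\qquad\text{and}\qquad V_\rp\approx\int\mu(s)\,Z(\tfrac12+\ri s)^*\,ds\enspace.
\]
The map $\varphi(z)=\tan\pi(\frac14-z)$ takes the strip conformally to the unit disc. The uniform measure on the circle corresponds to the measure $\nu$ with density $\mu/2$ on each boundary line.

\textbf{(2) The size of the defects.} Let $\Gamma_\rs=a_\rs-b_\rs$ and $\Gamma_\rp=a_\rp-b_\rp$, and let $\Gamma$ be the column $(\Gamma_\rs,\Gamma_\rp)$. For each value of $s$, the maps $a$ and $b$ are isometries. So for a function $f$ on the boundary with $|f|\le L^{O(1)}$,
\begin{equation}\label{eq:gamma}
 \Gamma^*f\,\Gamma\quad\approx\quad2\int f\cdot(2-Z-Z^*)\,d\nu\enspace.
\end{equation}
Taking $f=1$ gives $\|\Gamma\psi\|^2\approx4\operatorname{Re}\bra\psi\id-Z(\frac14)\ket\psi$. As a function of $\zeta=\tan\pi z$, the quantity $\upsilon(\zeta)=\operatorname{Re}\bra\psi\id-Z(z)\ket\psi$ is bounded, non-negative, and harmonic on the right half-plane. By the Poisson formula, $\upsilon(x)/x=\frac1\pi\int\upsilon(\ri y)(x^2+y^2)^{-1}dy$ is non-increasing in $x>0$. Its limit at 0 is $\gamma_j\ln2/\pi$. So $\gamma_j\ge0$ and $\upsilon(1)=O(\gamma_j)$. For the composition of three links,
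\[
 a-b\quad=\quad a_3a_2(a_1-b_1)+a_3b_1(a_2-b_2)+b_1b_2(a_3-b_3)\enspace.
\]
Since $D_j=(\id-bb^*)(a-b)$ and $D_j'=(\id-aa^*)(b-a)$, part~(a) follows.

\textbf{(3) Factoring through $\Gamma$.} By~(W1), $\Delta_{\mathrm B}\preceq\Lambda^2\Delta_{\mathrm A}$. Operator monotonicity gives $\|Z(-x)\|\le\Lambda^{2x}$ for $x\in[0,\frac12]$, so $\|Z\|\le e$ on the disc of radius $1/(2\ln\Lambda)$ about 0. Let $n=L^2$ and $y_0=1/(32n\ln\Lambda)$. Apply Lemma~\ref{lem:extra} to $x\mapsto Z(\ri xy)$ and average over $y\in[y_0,2y_0]$. This gives a function $f_0$, supported in $[-1,1]$ and bounded by $L^{O(1)}$, such that
\begin{equation}\label{eq:eval}
 \int\mu(s)f_0(s)\,ds=1\qquad\text{and}\qquad\int\mu(s)f_0(s)\,Z(\ri s)\,ds\approx Z(0)=\id\enspace.
\end{equation}
Let $\mathcal I$ be the set of operators within negligible distance of $\Gamma^*K\Gamma$ for some cheap $K$. It is closed under sums, products, and adjoints. Let $f$ be a function on the boundary with $|f|\le L^{O(1)}$ and $\int f\,d\nu=0$. In the coordinate $\varphi$, the function $Z$ has no negative frequencies, so
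\begin{equation}\label{eq:ideal}
 \int fZ\,d\nu\quad=\quad\int f_-Z\,d\nu\quad=\quad-\int f_-\cdot(2-Z-Z^*)\,d\nu\enspace.
\end{equation}
Truncate $f_-$ using Theorem~\ref{thm:riesz}. By Eq.~\eqref{eq:gamma}, the operator in Eq.~\eqref{eq:ideal} then lies in $\mathcal I$, with $\|K\|=O(L\|f\|_\infty)$. By Eq.~\eqref{eq:eval}, $\id-V_\rs$ and $\id-V_\rp^*$ have this form. Hence $\id-V_j\in\mathcal I$.

\textbf{(4) Recovering $\Gamma$ from the defect.} We have $\Gamma_\rs=D_\rs-b_\rs(\id-V_\rs)$, and likewise for $\Gamma_\rp$. Moreover,
\[
 \id-V_\rs\approx b_\rs^*f_0D_\rs\qquad\text{and}\qquad\tfrac2\pi(\id-V_\rp)\approx a_\rs^*\,\overline\varphi\,\Gamma_\rs-b_\rp^*\,\overline\varphi\,D_\rp\enspace.
\]
The first identity follows from Eq.~\eqref{eq:eval}. The second holds because $\int\overline\varphi\,Z^*d\nu=0$, while the $\mu$-average of $\overline\varphi$ is $2/\pi$ on the left line and $-2/\pi$ on the right. As $D_\rp=D_\rp V_\rs+D_\rp(\id-V_\rs)$, we conclude that
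\begin{equation}\label{eq:recover}
 \Gamma\quad\approx\quad K'D_\rs+K''D_\rp V_\rs
\end{equation}
for cheap operators $K',K''$.

Call an operator \emph{available} if it is within negligible distance of $KD_j$ for some cheap $K$. If $V_j=V_\rs V_\rp V_\rs$, then $D_\rs$ and $D_\rp V_\rs$ are available by Eq.~\eqref{eq:sigma}, and hence so is $\Gamma$. If $V_j=V_\rp V_\rs V_\rp$, then $D_\rp$, $D_\rs V_\rp$, and $D_\rp V_\rs V_\rp$ are available, and by Eq.~\eqref{eq:recover} so is $\Gamma V_\rp$. It follows that $\id-V_\rp=a_\rp^*(D_\rp-\Gamma_\rp V_\rp)$ is available, and then so is $\Gamma=\Gamma V_\rp+\Gamma(\id-V_\rp)$. By mirror symmetry, also $\Gamma\approx KD_j'$ for some cheap $K$. Together with $\id-V_j\in\mathcal I$, this proves~(b).

\textbf{(5) Rotations.} For complex $z$ with $|z|\le\frac18$, replace $\mu(s)$ by $\mu(s-z)$ in the integrals for $V_\rs$ and $V_\rp$, and let $\widetilde V_j(z)$ be the corresponding threefold product. It is analytic, and $\widetilde V_j(t)\approx V_j(t)$ for real $t$. The function $\mu(s-z)/\mu(s)-1$ has $\mu$-average zero and is $O(|z|)$. So steps~(3) and~(4) give
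\[
 \widetilde V_j(z)\approx V_j+D_j'^*K(z)D_j\qquad\text{with}\qquad\|K(z)\|\le|z|\,L^{O(1)}\enspace,
\]
where the bound does not depend on $h$. Choose $r$ so that $\|K(z)\|\le\frac13$ for $|z|\le r$. For every vector $v$ we have $\|V_jv\|^2=\|v\|^2-\|D_jv\|^2$ and $\|D_j'V_jv\|\le\|D_jv\|$. Therefore
\[
 \|(V_j+D_j'^*K(z)D_j)v\|^2\quad\le\quad\|v\|^2-(1-\tfrac23-\tfrac19)\|D_jv\|^2\quad\le\quad\|v\|^2\enspace,
\]
which proves~(c).

For~(d), let $G_t$ act on each of the three labels $s$ by $\ket s\mapsto\sqrt{\mu_{s+t}/\mu_s}\,\ket{s+t}$, and by zero if $s+t$ is out of range. Then $\|G_t\|=O(1)$. Up to negligible tails, $G_t$ takes $X(t)$ and $Y(t)$ back to $X$ and $Y$. By Eq.~\eqref{eq:rot}, $G_tU_tD_j\Delta_{j-1}^{\ri t}\approx a-bV_j(t)$. So we may take $K_{j,t}=(\id-bb^*)G_tU_t$.
\end{proof}

\subsection{Compressing a link}

The next lemma shortens the message of a link at the price of a small random rotation. For an integer $n_0$, let $p$ be the symmetric hypergeometric distribution $p(\xi)=\binom{2n_0}{n_0+\xi}^2/\binom{4n_0}{2n_0}$ on the integers $|\xi|\le n_0$. By the Hoeffding inequality,
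\begin{equation}\label{eq:tail}
 \Pr\big[\,|\xi|>L\sqrt{n_0}\,\big]\quad\le\quad2e^{-L^2}\enspace.
\end{equation}

\begin{lemma}\label{lem:compress}
Let $n_0$ and $1/h'$ be at most $\Theta^{O(1)}$, and let $L/(h'\sqrt{n_0})\le w\le1/h'$. For every link with bandwidth at most $1/h'$, there is a link between the same spaces with bandwidth at most $w+1$ and a message of $q=O(w+L)$ qubits, whose maps $\hat a,\hat b$ and operator $\widehat V$ satisfy $\widehat V\approx\Ex_\xi V(h'\xi)$ and
\[
 \mathcal R\,\hat a\approx\sum_\xi\sqrt{p(\xi)}\;a\Delta^{\ri h'\xi}\otimes\ket{\xi,\xi}\enspace,\qquad
 \mathcal R\,\hat b\approx\sum_\xi\sqrt{p(\xi)}\;b\Delta'^{\ri h'\xi}\otimes\ket{\xi,\xi}
\]
for some $\mathcal R\in\cP_{O(\log|M|+L)}$. Here $M$ is the message of the original link.
\end{lemma}

\begin{proof}
\textbf{Recording the frequency.} Write $X=\sum_gX_g\otimes\ket g^M$, and use a tilde for the transformation $\widetilde X_g=\bar\alpha'^{-1/2}X_g\bar\alpha^{1/2}$. The conditions on $X$ say that the column $(X_g)_g$ and the row $(\widetilde X_g)_g$ are contractions. This remains true for each rotation, and for each frequency component, which is an average of rotations with phases. Note that $\widetilde X_g^{(\omega)}=e^{-\omega/2}X_g^{(\omega)}$.

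Put $N_0=2n_0+1$. Take $\sum_\xi\sqrt{p(\xi)}\,X(h'\xi)\otimes\ket\xi$ and apply the Fourier transform to $\xi$. With the new basis indexed by $\lambda\in\frac{2\pi}{N_0h'}\{-n_0,\dots,n_0\}$, the components are
\[
 \sum_\omega\theta(\lambda-\omega)X_g^{(\omega)}\enspace,\qquad\text{where}\quad
 \theta(x)=\frac1{\sqrt{N_0}}\sum_\xi\sqrt{p(\xi)}\,e^{\ri h'\xi x}=\theta(0)\cos^{2n_0}(h'x/2)\enspace.
\]
Their column and their transformed row are still contractions. We have $|\theta|\le1$ and $|\lambda-\omega|\le(\pi+1)/h'$. Hence $|\lambda-\omega|>w$ implies $|\theta(\lambda-\omega)|\le\cos^{2n_0}(h'w/2)\le e^{-L^2/4}$. There are only $\Theta^{O(1)}$ values of $\lambda$ and $\omega$, so dropping these terms has a negligible effect on the column and on the row.

For $i=(g,\lambda)$, let $X_i$ be the sum of the remaining terms, and let $\ell_i=\lfloor\lambda/\ln2\rfloor$. Then $\|\sum_iX_i^*X_i\|$ and $\|\sum_i\widetilde X_i\widetilde X_i^*\|$ exceed 1 at most negligibly. The relation $\widetilde X_g^{(\omega)}=e^{-\omega/2}X_g^{(\omega)}$ and the triangle inequality over $\lambda$ and $\omega$ also give
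\begin{equation}\label{eq:crude}
 \Big\|\sum_i2^{-\ell_i}X_iX_i^*\Big\|\enspace,\quad\Big\|\sum_i2^{\ell_i}\widetilde X_i^*\widetilde X_i\Big\|\quad\le\quad\Theta^{O(1)}e^w\enspace.
\end{equation}
Define $Y_i$ in the same way, with $\widetilde Y_g=\bar\beta^{-1/2}Y_g\bar\beta'^{1/2}$. Since $\widetilde Y_g^{(\omega)}=e^{\omega/2}Y_g^{(\omega)}$, the same bounds hold for $Y_i$ with $-\ell_i$ in place of $\ell_i$. Choose $q=O(w+L)$ such that $2^{-q}$ times the right side of Eq.~\eqref{eq:crude} is negligible.

\textbf{Absorbing the index $i$.} Give each party a new register $\bigoplus_{n=1}^{N_1}\mathbb C^{2^nd}$, with weight $2^{-n}$ on the $n$-th summand. Let $\Omega_0$ be the uniform superposition over $n$ of the maximally entangled states of the summands. It has the required invariance. For each $i$ and each $k\in[2^q]$, let $G_{ik}$ map the $n$-th summand to the $(n+\ell_i)$-th, whenever both exist, by independent complex Gaussian entries of variance $1/(2^q2^{n+\ell_i}d)$. Put $G_{ik}'=2^{\ell_i/2}G_{ik}^{\mathsf T}$. This is a matrix of the same kind with shift $-\ell_i$, and $(G_{ik}\otimes\id)\Omega_0=(\id\otimes G_{ik}')\Omega_0$. The new link has shared state $\Omega\otimes\Omega_0$ and
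\[
 \widehat X=\sum_{i,k}X_i\otimes G_{ik}\otimes\ket k\enspace,\qquad\widehat Y=\sum_{i,k}Y_i\otimes G_{ik}'\otimes\ket k\enspace.
\]
Its frequencies have the form $\omega-\ell_i\ln2$ with $|\omega-\lambda|\le w$, so its bandwidth is at most $w+1$.

Cut the Gaussian matrices into $d\times d$ blocks and apply Theorem~\ref{thm:HT}. For $\widehat X$, the two norms on the right side of that theorem are at most $\|\sum_iX_i^*X_i\|$ and $2^{-q}\|\sum_i2^{-\ell_i}X_iX_i^*\|$. The transformed row of $\widehat X$ is $\sum_{i,k}\widetilde X_i\otimes2^{\ell_i/2}G_{ik}\otimes\bra k$. For it, the two norms are at most $2^{-q}\|\sum_i2^{\ell_i}\widetilde X_i^*\widetilde X_i\|$ and $\|\sum_i\widetilde X_i\widetilde X_i^*\|$. So for large $d$, with high probability, the norms of both operators exceed 1 at most negligibly. The same holds for $\widehat Y$. After a negligible rescaling, $\widehat X$ and $\widehat Y$ are contractions that satisfy Eq.~\eqref{eq:link}.

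\textbf{Decoding.} With $e_i=\sum_k(G_{ik}\otimes\id)\Omega_0\otimes\ket k$, we have
\[
 \hat a\approx\sum_iX_i\ket\Omega\otimes e_i\qquad\text{and}\qquad\hat b\approx\sum_iY_i\ket\Omega\otimes e_i\enspace.
\]
For large $N_1$, the law of large numbers gives $\langle e_i,e_{i'}\rangle\to\delta_{ii'}(1-|\ell_i|/N_1)$ as $d\to\infty$. Taking $N_1$ and then $d$ large, we fix an outcome for which the norm bounds hold and $J:\ket i\mapsto e_i$ is negligibly close to an isometry. By Eq.~\eqref{eq:rot}, $\widehat V\approx\Ex_\xi V(h'\xi)$, $\hat a^*\hat a\approx\id$, and $\hat b^*\hat b\approx\id$.

To obtain $\mathcal R$, apply $J^*$ using Lemma~\ref{lem:rules}(iv), which leaves $i=(g,\lambda)$ with Alice. She inverts the Fourier transform and sends Bob a copy of $\xi$. They then apply the local operator $U_{h'\xi}^{-1}$. By Eq.~\eqref{eq:rot}, this has the stated effect.
\end{proof}

\subsection{The protocol for arbitrarily many rounds}

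Take the links of Proposition~\ref{prop:leaf}. Write $V_{j:k}=V_jV_{j-1}\cdots V_k$, where an empty product is $\id$. We identify the dyadic subintervals of $[T]$ with the nodes of a binary tree. The following claim says that the parties can jump to the first defect in an interval, or from the last one.

\begin{claim}\label{claim:jump}
For every dyadic interval $\mathsf J=[j_0,j_1]$, the product $V_{j_1:j_0}$, the column $\mathcal C_{\mathsf J}=(D_jV_{j-1:j_0})_{j\in\mathsf J}$, and the row $\mathcal B_{\mathsf J}=(V_{j_1:j+1}D_j'^*)_{j\in\mathsf J}$ are cheap.
\end{claim}

We first derive Theorem~\ref{thm:main} from the claim.

\textbf{The linear system.} Put $D_0'=\id$ on $\cH_0$ and $D_{T+1}=\id$ on $\cH_T$. Let $\mathcal S$ be the block matrix with rows $1\le j\le T+1$ and columns $0\le k\le T$, whose entry is $D_jV_{j-1:k+1}D_k'^*$ for $k<j$ and zero otherwise.

A pair $1\le k<j\le T$ determines a unique node with $k$ in its left child $\mathsf J'$ and $j$ in its right child $\mathsf J''$. The entries belonging to this node form the product $\mathcal C_{\mathsf J''}\mathcal B_{\mathsf J'}$. The nodes of a given height use disjoint rows and disjoint columns, so they contribute a direct sum of cheap operators. The remaining entries form $\mathcal C_{[T]}$, $\mathcal B_{[T]}$, and $V_{T:1}$. Thus $\mathcal S$ is a sum of $\log T+3$ cheap operators. It follows that the operator
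\[
 N(v,v',x)\quad=\quad\mathcal S(v,K_1x_1,\dots,K_Tx_T)-(x_1,\dots,x_T,v')
\]
on $\cH_0\oplus\cH_T\oplus\bigoplus_j\cM_j$ is cheap.

\textbf{The protocol.} Alice and Bob run the protocol of Lemma~\ref{lem:convert} for an element of $\cP_{L^{O(1)}}$ that is negligibly close to $N/L^{O(1)}$.

\textbf{Correctness and cost.} Let
\[
 x=(D_j\psi)_{j\in[T]}\qquad\text{and}\qquad y=(K_1^*D_1'\psi,\ \dots,\ K_T^*D_T'\psi,\ \psi)\enspace.
\]
By Proposition~\ref{prop:leaf}(b), $D_k'^*K_kD_k\approx\id-V_k$. The telescoping identity
\[
 V_{j-1:1}+\sum_{1\le k<j}V_{j-1:k+1}(\id-V_k)\quad=\quad\id
\]
therefore gives $N(\psi,\psi,x)\approx0$. In the same way, the identity
\[
 V_{T:k+1}+\sum_{k<j\le T}(\id-V_j)V_{j-1:k+1}\quad=\quad\id
\]
shows that the $k$-th component of $\mathcal S^*y$ is negligibly close to $D_k'\psi$. Hence $N^*y\approx(\psi,-\psi,0)$.

By Proposition~\ref{prop:leaf}(a), $\|x\|^2$ and $\|y\|^2$ are at most $W^2=(1+\sum_j\gamma_j)L^{O(1)}$. This remains true when $y$ is rescaled to compensate for the normalization of $N$. By~(W1), $\gamma_j=O(L)$, so $W^2/\epsilon^2\le\Theta^2L^{O(1)}$ and the negligible errors meet the hypothesis of Lemma~\ref{lem:convert}. The protocol thus has error $O(\epsilon)$ and communicates $(1+\sum_j\gamma_j)\,\epsilon^{-2}L^{O(1)}$ qubits. This proves Theorem~\ref{thm:main}, given the claim.

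\begin{proof}[Proof of Claim~\ref{claim:jump}]
The adjoint of $\mathcal B_{\mathsf J}$ is the column for the mirror links, so it suffices to treat the column and the product. Let $n=L^2$, $n_0=\lfloor(r/(8nL^2h))^2\rfloor$, and $w=L/(h\sqrt{n_0})=L^{O(1)}$. We take $h$ small enough that $nh\max\{12m,2w+2\}\le1$. Fix $k\in[n]$ and put $h'=kh$.

\textbf{Going up the tree.} We attach a link to every node. The leaves carry the links of Proposition~\ref{prop:leaf}. At an internal node, we compose the links of the two children and apply Lemma~\ref{lem:compress}. The composition has bandwidth at most $\max\{12m,2w+2\}\le1/h'$, as required. Every message has $O(w+L)$ qubits. In this recursion and the next, errors grow by at most an absolute constant factor per level, so they remain negligible.

Give each internal node an independent variable $\xi\sim p$. For a node $\mathsf J=[j_0,j_1]$ and $j\in\mathsf J$, let $\boldsymbol\xi_j$ list the variables on the path from $\mathsf J$ to the leaf $j$, and let $\tau_j$ be $h$ times their sum. Define
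\[
 P_j\quad=\quad V_j(k\tau_j)\cdots V_{j_0}(k\tau_{j_0})\enspace.
\]
Rotating a product rotates each of its factors. By induction, the link at $\mathsf J$ therefore has operator $V_{\mathsf J}\approx\Ex P_{j_1}$. In particular, $\Ex P_{j_1}$ is cheap.

\textbf{Going down the tree.} At a leaf, let $\mathcal D_j=\id-b_jb_j^*$. At an internal node with children $\mathsf J'$ and $\mathsf J''$, let
\[
 \mathcal D_{\mathsf J}\quad=\quad(\mathcal D_{\mathsf J'}\oplus\mathcal D_{\mathsf J''})\,\Sigma\,\mathcal R\enspace,
\]
where the label produced by $\mathcal R$ is carried along. Each level adds $O(w+L)$ exchanges, direct sums add none, and no normalizing factor is introduced. So $\mathcal D_{\mathsf J}$ is within negligible distance of $\cP_{O((w+L)L)}$. We claim that $\mathcal D_{\mathsf J}b_{\mathsf J}\approx0$ and that, on $\cH_{j_0-1}$,
\begin{equation}\label{eq:descent}
 \mathcal D_{\mathsf J}a_{\mathsf J}\quad\approx\quad\Big(\sum_{\boldsymbol\xi_j}\sqrt{p(\boldsymbol\xi_j)}\;D_j\,\Delta_{j-1}^{\ri k\tau_j}\,\Ex[P_{j-1}\,|\,\boldsymbol\xi_j]\otimes\ket{\boldsymbol\xi_j,\boldsymbol\xi_j}\Big)_{j\in\mathsf J}\enspace.
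\end{equation}
Both statements are clear at a leaf. At an internal node, let $a,b$ be the maps of the composed link before compression. By Eq.~\eqref{eq:sigma} and the first statement for the children,
\[
 (\mathcal D_{\mathsf J'}\oplus\mathcal D_{\mathsf J''})\Sigma\,b\approx0\enspace,\qquad
 (\mathcal D_{\mathsf J'}\oplus\mathcal D_{\mathsf J''})\Sigma\,a\approx(\mathcal D_{\mathsf J'}a_{\mathsf J'},\ \mathcal D_{\mathsf J''}a_{\mathsf J''}V_{\mathsf J'})\enspace.
\]
By Lemma~\ref{lem:compress}, the first relation gives $\mathcal D_{\mathsf J}b_{\mathsf J}\approx0$. In the second, $\mathcal R$ inserts a factor $\Delta_{j_0-1}^{\ri t}$ on the right, with $t=h'\xi$. Moving this factor to the left by means of $V_j(\tau)\Delta_{j-1}^{\ri t}=\Delta_j^{\ri t}V_j(\tau+t)$ gives Eq.~\eqref{eq:descent}.

Let $\mathcal E$ be the event that $|\xi|\le L\sqrt{n_0}$ at every node. By Eq.~\eqref{eq:tail}, it fails with negligible probability. On $\mathcal E$, we have $|\tau_j|\le r/(8n)$ for all $j$. In the $j$-th component of Eq.~\eqref{eq:descent}, both parties know $\tau_j$. They apply the operator $K_{j,k\tau_j}$ of Proposition~\ref{prop:leaf}(d), or zero if $|k\tau_j|>1$. We then contract the labels with $\sum\sqrt{p(\boldsymbol\xi_j)}\bra{\boldsymbol\xi_j,\boldsymbol\xi_j}$. Since $a_{\mathsf J}\in\cP_0$, this shows that the column $(D_j\Ex P_{j-1})_{j\in\mathsf J}$ is cheap.

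\textbf{Removing the rotations.} The distribution of the $\tau_j$ does not depend on $k$. Define
\[
 F(x)\quad=\quad\Big(\Ex\big[1_{\mathcal E}\;D_j\,\widetilde V_{j-1}(x\tau_{j-1})\cdots\widetilde V_{j_0}(x\tau_{j_0})\big]\Big)_{j\in\mathsf J}\enspace.
\]
By Proposition~\ref{prop:leaf}(c), $F$ is analytic with norm at most $2\sqrt T$ on the disc $|x|\le8n$. It is even, since $p$ is symmetric. We have shown that $F(k)$ is cheap for every $k\in[n]$. By Lemma~\ref{lem:extra},
\[
 \mathcal C_{\mathsf J}\quad\approx\quad F(0)\quad\approx\quad\sum_{0<|k|\le n}c_kF(k)
\]
is cheap as well. The same extrapolation, applied to $\Ex P_{j_1}$, shows that $V_{j_1:j_0}$ is cheap.
\end{proof}

\subsection{The direct sum theorem}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
We use the embedding due to Touchette~\cite{Tou}. Let $R_1,\dots,R_n$ be the references of the $n$ copies. Define a protocol $\Pi_i$ for one copy by placing the input in position $i$. The other copies are supplied as shared entanglement, with $R_{<i}$ held by Bob and $R_{>i}$ by Alice. The output in position $i$ lies in $\mathsf S$.

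A qubit $C$ sent to Bob contributes $\frac12\rI(R_i:C\,|\,BR_{<i})$ to the information cost of $\Pi_i$, where $B$ denotes his registers in the original protocol. By the chain rule, these terms sum over $i$ to $\frac12\rI(R_1\cdots R_n:C\,|\,B)\le1$. The same holds for a qubit sent to Alice, with the chain rule in the opposite order. So some $\Pi_i$ has information cost at most $T/n$, and we apply Theorem~\ref{thm:intro} to it.

For a relation $f$ and an input distribution, let $\psi$ be the purification in which $R$ holds a copy of both inputs. The first part, with error $\epsilon/2$, gives a protocol whose average error is at most $\delta+\epsilon/2$. At the cost of a factor 2 in communication, all these protocols follow the same schedule, so they can be mixed using shared randomness. The minimax theorem then gives a protocol with worst-case error at most $\delta+\epsilon$.
\end{proof}

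\section{Conclusion and outlook}\label{sec:outlook}

We showed that, with free entanglement and at constant error, a single run of a $T$-qubit protocol with information cost $I$ needs only $(I+1)\,\mathrm{polylog}\,T$ qubits. Quantum information cost was defined through asymptotic state redistribution, and it therefore also bounds one-shot communication, up to this overhead.

We did not optimize the exponent $c$, and its best value is open. It is also natural to ask whether $T$ can be replaced by the number of rounds. For a single message, our theorem gives an \emph{interactive} redistribution protocol with cost $(1+\rI(R:C\,|\,B))\,\mathrm{poly}(\log\log|C|)$ at constant error; it says nothing about the cost of the one-way protocol of ref.~\cite{ABJNT}. Finally, our construction uses very large embezzling states, and we do not know how much entanglement near-linear compression requires.

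\begin{thebibliography}{99}\small
\bibitem{Comp} An almost tight compression for interactive communication. arXiv:2612.20520, 2026.
\bibitem{Ando} T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.} 26, 1979.
\bibitem{ABJNT} A.~Anshu, S.~Bab Hadiashar, R.~Jain, A.~Nayak, and D.~Touchette. One-shot quantum state redistribution and quantum Markov chains. \emph{IEEE Trans. Inf. Theory} 69, 2023.
\bibitem{ADJ} A.~Anshu, V.~K.~Devabathini, and R.~Jain. Quantum communication using coherent rejection sampling. \emph{Phys. Rev. Lett.} 119, 2017.
\bibitem{AJ} A.~Anshu and R.~Jain. Efficient methods for one-shot quantum communication. \emph{npj Quantum Inf.} 8, 2022.
\bibitem{AJW} A.~Anshu, R.~Jain, and N.~A.~Warsi. A one-shot achievability result for quantum state redistribution. \emph{IEEE Trans. Inf. Theory} 64, 2018.
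\bibitem{ATYY} A.~Anshu, D.~Touchette, P.~Yao, and N.~Yu. Exponential separation of quantum communication and classical information. \emph{STOC}, 2017.
\bibitem{BBCR} B.~Barak, M.~Braverman, X.~Chen, and A.~Rao. How to compress interactive communication. \emph{SIAM J. Comput.} 42, 2013.
\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu. Taming quantum time complexity. \emph{Quantum} 8, 2024.
\bibitem{BCT} M.~Berta, M.~Christandl, and D.~Touchette. Smooth entropy bounds on one-shot quantum state redistribution. \emph{IEEE Trans. Inf. Theory} 62, 2016.
\bibitem{BGKMT} M.~Braverman, A.~Garg, Y.~K.~Ko, J.~Mao, and D.~Touchette. Near-optimal bounds on bounded-round quantum communication complexity of disjointness. \emph{FOCS}, 2015. arXiv:1505.03110.
\bibitem{vDH} W.~van Dam and P.~Hayden. Universal entanglement transformations without communication. \emph{Phys. Rev. A} 67, 2003.
\bibitem{DDPT} L.~Desruisseaux, S.~Ducharme, G.~Padda, and D.~Touchette. Asymptotic compression of interactive quantum communication using type-constrained de Finetti reduction. arXiv:2606.24746, 2026.
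\bibitem{DY} I.~Devetak and J.~Yard. Exact cost of redistributing multipartite quantum states. \emph{Phys. Rev. Lett.} 100, 2008.
\bibitem{GBT} I.~George, M.~Berta, and M.~Tomamichel. R\'enyi quantum conditional mutual information. arXiv:2612.34883, 2026.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem{HM} U.~Haagerup and M.~Musat. The Effros--Ruan conjecture for bilinear forms on $C^*$-algebras. \emph{Invent. Math.} 174, 2008.
\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4, 1999.
\bibitem{HL} A.~W.~Harrow and D.~W.~Leung. A communication-efficient nonlocal measurement with application to communication complexity and bipartite gate capacities. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M.~Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e} 19, 2018.
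\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W.~Reichardt, R.~\v{S}palek, and M.~Szegedy. Quantum query complexity of state conversion. \emph{FOCS}, 2011.
\bibitem{LKH} T.-C.~Lin, I.~H.~Kim, and M.-H.~Hsieh. A new operator extension of strong subadditivity of quantum entropy. \emph{Lett. Math. Phys.} 113, 2023.
\bibitem{RV} O.~Regev and T.~Vidick. Elementary proofs of Grothendieck theorems for completely bounded norms. \emph{J. Operator Theory} 71, 2014.
\bibitem{Tou} D.~Touchette. Quantum information complexity. \emph{STOC}, 2015.
\bibitem{Wilde} M.~M.~Wilde. Recoverability in quantum information theory. \emph{Proc. R. Soc. A} 471, 2015.
\bibitem{Win} A.~Winter. Tight uniform continuity bounds for quantum entropies. \emph{Commun. Math. Phys.} 347, 2016.
\bibitem{YZ} P.~Yao and Y.~Zhou. Information potential: a variational approach to quantum information complexity. arXiv:2609.39328, 2026.
\bibitem{Zyg} A.~Zygmund. \emph{Trigonometric Series}, Vol.~I, Chapter VII. Cambridge University Press, 1959.
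\end{thebibliography}

\end{document}
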